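# Beyond Saddle Points: The Sample Complexity of Local Maxima in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods reach an approximate second-order stationary point (SOSP) with $\tilde O(\epsilon^{-3})$ trajectories. However, an SOSP may be a degenerate saddle, and it is guaranteed to be locally optimal only within a radius of order $\sqrt\epsilon$. We study a stronger goal: finding a policy that no parameter change $h$ with $\|h\|\le r$ improves by more than $\epsilon\|h\|$. Under the same assumptions, we achieve this with $\tilde O((1+dr^4)\epsilon^{-3})$ trajectories for radii up to a constant, where $d$ is the number of parameters. Thus the radius can be raised to order $d^{-1/4}$, independently of $\epsilon$, at the rate previously needed for an SOSP. For log-linear softmax policies it can be raised to a constant. We also prove a lower bound, valid for all algorithms, that matches the joint dependence on $\epsilon$, $r$ and $d$ up to logarithms. Above the radius $\sqrt\epsilon$, our method takes time exponential in $d$, and we show that this is unavoidable for black-box policies.

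## 1 Introduction

In reinforcement learning (RL), an agent improves its behavior using trajectories collected from an unknown Markov decision process (MDP). Policy gradient (PG) methods describe this behavior by a vector $\theta\in\mathbb R^d$ and try to increase the expected return $J(\theta)$. Since $J$ is rarely concave, these methods are judged by the quality of the point they return and the number of trajectories they use.

Variance reduction gives $\|\nabla J(\theta)\|\le\epsilon$ after $O(\epsilon^{-3})$ trajectories (Shen et al., 2019). To exclude strict saddles, later work targets an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP. Such a point also satisfies $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\rho\epsilon}$, where $\rho$ is the Lipschitz constant of the Hessian. Khorasani et al. (2023) showed that their algorithm VR-SCP finds one with $\tilde O(\epsilon^{-3})$ trajectories. In stochastic optimization, Chen et al. (2026) have since shown that the curvature tolerance can be lowered to $\epsilon$ at the same rate.

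No tolerance on the gradient and Hessian excludes degenerate saddles. Consider a two-armed bandit with rewards $0$ and $1$, where the better arm is played with probability
$$J(\theta)=\tfrac12+\tfrac14\sin^3\theta.$$
Both derivatives vanish at $\theta=0$, yet $J$ is strictly increasing there. We therefore ask directly for local optimality. We call $\theta$ an **$(\epsilon,r)$-local maximum**, or $(\epsilon,r)$-LM, if
$$J(\theta+h)\le J(\theta)+\epsilon\|h\|\qquad\text{for all }\|h\|\le r.\tag{1}$$
Up to constants, an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP is the case $r=\sqrt{\epsilon/\rho}$. The example shows that even an exact SOSP gives no larger radius. How large a radius can be guaranteed with $\tilde O(\epsilon^{-3})$ trajectories, and what does a larger one cost?

We answer both questions with the Variance-Reduced Multi-Scale Policy search (VR-MSP) algorithm and a matching lower bound. Our contributions are the following.

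- Under the assumptions of Khorasani et al. (2023), VR-MSP finds an $(\epsilon,r)$-LM with $\tilde O((1+dr^4)\epsilon^{-3})$ trajectories (Theorem 3.8). At their rate, it gives their SOSP guarantee and enlarges the radius from order $\sqrt\epsilon$ to order $\max\{\sqrt\epsilon,d^{-1/4}\}$.
- For log-linear softmax policies with a fixed horizon and action set, $\tilde O(\epsilon^{-3})$ trajectories give a constant radius in every dimension (Corollary 3.9).
- Every algorithm needs $\tilde\Omega((1+dr^4)\epsilon^{-3})$ trajectories, once $d$ is at least logarithmic and $r$ exceeds $\sqrt\epsilon$ by a polylogarithmic factor (Theorem 5.1). This holds even if the algorithm knows the policy class, observes all states and chooses actions freely.

The stronger guarantee has two costs relative to VR-SCP. First, VR-MSP uses importance sampling (IS) weights, although we prove the bounds we need on them and add no assumption. Second, its search above the radius $\sqrt{\epsilon/\rho}$ takes time exponential in $d$, which is necessary for black-box policies (Proposition 5.2). Both costs arise only at iterates that are already SOSPs.

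Section 2 introduces the estimators, and Section 3 presents the algorithm and its analysis. Section 4 discusses related work, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and problem definition

We consider an MDP with reward $R(s,a)$, discount factor $\gamma\in(0,1)$ and horizon $H$. Running $\pi_\theta$ produces a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Define
$$J(\theta)=\mathbb E_{\tau\sim\pi_\theta}\sum_{i=0}^{H-1}\gamma^iR(s_i,a_i),\qquad \bar H=\min\Big\{H,\frac1{1-\gamma}\Big\}.$$
Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. We write $\Delta_J$ for any known upper bound on $\sup J-J(\theta_0)$, such as $2R_0\bar H$. A tilde hides logarithmic factors.

### 2.2 Variance reduced methods for gradient estimation

For $\tau\sim\pi_x$, the per-decision IS estimator (Precup et al., 2000) is
$$f_x(\theta,\tau)=\sum_{i=0}^{H-1}\gamma^iR(s_i,a_i)\prod_{j=0}^{i}\frac{\pi_\theta(a_j|s_j)}{\pi_x(a_j|s_j)}.$$
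Its mean is $J(\theta)$. We denote its first two derivatives at $\theta=x$ by $\hat\nabla J(x,\tau)$ and $\hat\nabla^2J(x,\tau)$. These contain no IS weights.

Following Shen et al. (2019), we update a gradient estimate by
$$v_t=v_{t-1}+\frac1{S_t}\sum_{i=1}^{S_t}\hat\nabla^2J(z_i,\tau_i)(\theta_t-\theta_{t-1}).\tag{2}$$
Here the $z_i$ are independent and uniform on the segment $[\theta_{t-1},\theta_t]$, and $\tau_i\sim\pi_{z_i}$. Each summand has conditional mean $\nabla J(\theta_t)-\nabla J(\theta_{t-1})$.

### 2.3 Stochastic trust-region models

The second-order Taylor remainder of a function $g$ is
$$\mathcal R[g](\theta,h)=g(\theta+h)-g(\theta)-\langle\nabla g(\theta),h\rangle-\tfrac12\langle\nabla^2g(\theta)h,h\rangle.$$
Cubic regularization replaces $\mathcal R[J]$ by a worst-case bound. This is adequate up to the radius
$$r_0=\tfrac12\sqrt{\epsilon/\rho}.$$
Above $r_0$ we estimate the remainder from data. Given a batch $\mathcal B_{check}$ drawn from $\pi_x$ and a Hessian estimate $U_{t,\eta}$, our model at scale $\eta$ is
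$$m_{t,\eta}(h)=\langle v_t,h\rangle+\tfrac12\langle U_{t,\eta}h,h\rangle+\hat{\mathcal R}_\eta(\theta_t,h),\tag{3}$$
where
$$\hat{\mathcal R}_\eta=\frac{\mathbf 1\{\eta>r_0\}}{|\mathcal B_{check}|}\sum_{\tau\in\mathcal B_{check}}\mathcal R[f_x(\cdot,\tau)].$$

## 3 VR-MSP Algorithm

We first describe the method and then bound the number of trajectories it uses.

### 3.1 Description

Let $W,L,\rho$ be the constants of Lemma 3.3, and let $\ell=W/L$. The scales are $\Sigma=\{r,r/2,\dots,\underline\eta\}$, where halving stops at the first value $\underline\eta\le\epsilon/(2L)$.

Each iteration tries the scales in increasing order and accepts the first step with sufficient predicted gain. A new checkpoint is taken once the accepted scales add up to $\ell$. Appendix C explains how line 5 is carried out.

> **Algorithm 1: VR-MSP**
>
> **Input:** $\theta_0,\epsilon,r,T$ and the batch sizes (4). Set $\lambda\gets\ell$.
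>
> For $t=0,\dots,T-1$:
>
> 1. If $\lambda\ge\ell$, set $x\gets\theta_t$ and $\lambda\gets0$. Draw $\mathcal B_{check}$ from $\pi_x$, and let $v_t$ be the average of $\hat\nabla J(x,\tau)$ over it.
> 2. Otherwise, compute $v_t$ by (2).
> 3. For each $\eta\in\Sigma$ in increasing order, perform lines 4–6.
> 4. Draw $\mathcal B_\eta$ from $\pi_{\theta_t}$, and let $U_{t,\eta}$ be the average of $\hat\nabla^2J(\theta_t,\tau)$ over it.
> 5. Find $h\in B(0,\eta)$ that maximizes $m_{t,\eta}$ on this ball to within $\epsilon\eta/8$.
> 6. If $m_{t,\eta}(h)\ge\epsilon\eta/4$, set $\theta_{t+1}\gets\theta_t+h$, $\eta_t\gets\eta$ and $\lambda\gets\lambda+\eta$, and go to iteration $t+1$.
> 7. If no scale was accepted, **return** $\theta_t$.
>
> **Return** $\theta_T$.

### 3.2 Convergence Analysis

We use the assumptions of Khorasani et al. (2023). All proofs are in the appendices.

**Assumption 3.1 (Bounded reward).** $|R(s,a)|\le R_0$ for all $s,a$.

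**Assumption 3.2 (Parameterization regularity).** For all $s,a$, the function $\theta\mapsto\log\pi_\theta(a|s)$ has gradient norm at most $G$, Hessian norm at most $L_1$, and an $L_2$-Lipschitz Hessian.

The first lemma shows that one trajectory gives a well-behaved estimate of $J$ on a ball of constant radius.

**Lemma 3.3.** *Let*
$$W=18R_0G\bar H^2,\qquad L=R_0(72G^2\bar H^3+18L_1\bar H^2),$$
$$\rho=R_0(432G^3\bar H^4+216GL_1\bar H^3+18L_2\bar H^2).$$
*On $B(x,2\ell)$, every $f_x(\cdot,\tau)$ has gradient norm at most $W$, Hessian norm at most $L$, and a $\rho$-Lipschitz Hessian. Its first two derivatives are unbiased for those of $J$, and $J$ satisfies the same bounds on $\mathbb R^d$.*

The next lemma relates (1) to second-order stationarity.

**Lemma 3.4.** *Every $(\epsilon,\sqrt{\rho\epsilon})$-SOSP is a $(2\epsilon,r_0)$-LM. Every $(\epsilon,r)$-LM with $r\ge r_0/2$ is an $(\epsilon,9\sqrt{\rho\epsilon})$-SOSP.*

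From now on, fix $0<\epsilon\le W$, a radius $r\in[\epsilon/(2L),\ell]$, and a failure probability $\xi\in(0,1)$.

A policy class has *rank at most $k$* if, for each state $s$, the distribution $\pi_\theta(\cdot|s)$ depends only on the projection of $\theta$ onto a subspace of dimension at most $k$. The subspace may depend on $s$. Log-linear softmax policies have rank at most the number of actions. Let $D$ be the smallest applicable value among
$$D=\begin{cases}d\rho^2r^4&\text{for any policy class},\\ kH\rho^2r^2\ell^2&\text{for rank at most }k,\\ 0&\text{if }r\le r_0.\end{cases}$$
Set
$$T=\Big\lfloor\frac{32\Delta_JL}{\epsilon^2}\Big\rfloor+1,\qquad \iota=\log\Big(\frac{4dT}{\xi}\Big(2+\frac{W+\rho\ell^2}{\epsilon}\Big)\Big).$$
For a sufficiently large absolute constant $C$, the batch sizes are
$$|\mathcal B_{check}|=\Big\lceil\frac{C\iota(W^2+D)}{\epsilon^2}\Big\rceil,\quad S_t=\Big\lceil\frac{C\iota WL\eta_{t-1}}{\epsilon^2}\Big\rceil,\quad |\mathcal B_\eta|=\Big\lceil\frac{C\iota L^2\eta^2}{\epsilon^2}\Big\rceil.\tag{4}$$

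The following lemmas control the three terms of (3).

**Lemma 3.5.** *Condition on the history before a checkpoint. With probability at least $1-e^{-\iota}$, we have $\|v_t-\nabla J(\theta_t)\|\le\epsilon/24$ at every iteration from this checkpoint until the next one.*

**Lemma 3.6.** *Condition on the history before $\mathcal B_\eta$ is drawn. With probability at least $1-e^{-\iota}$, we have $\|U_{t,\eta}-\nabla^2J(\theta_t)\|\le\epsilon/(12\eta)$.*

**Lemma 3.7.** *Condition on the history before a checkpoint at $x$, and fix $\eta\in\Sigma$. With probability at least $1-e^{-\iota}$,*
$$\sup_{\theta\in B(x,\ell),\ \|h\|\le\eta}\big|\hat{\mathcal R}_\eta(\theta,h)-\mathcal R[J](\theta,h)\big|\le\frac{\epsilon\eta}{24}.$$

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2 and with the parameters above, the following holds with probability at least $1-\xi$. Algorithm 1 returns an $(\epsilon,r)$-LM, and the number of trajectories it uses is*
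$$O\left(\iota\Big(1+\frac{\Delta_JL}{W\epsilon}\Big)\frac{W^2+D}{\epsilon^2}\right).\tag{5}$$
*The hidden constant is absolute. For fixed problem constants, (5) is $\tilde O((1+dr^4)\epsilon^{-3})$.*

**Proof sketch.** By Lemmas 3.5–3.7, the model at scale $\eta$ has error at most $\epsilon\eta/8$. An accepted step therefore gains at least $\epsilon\eta/8$, so the accepted scales sum to $O(\Delta_J/\epsilon)$ and there are $O(1/\epsilon)$ checkpoints. Only the remainder requires a covering argument, which costs a factor $d$. Since the remainder is at most $\rho r^2\eta$, estimating it to accuracy of order $\epsilon\eta$ takes $\tilde O(d\rho^2r^4/\epsilon^2)$ trajectories per checkpoint. When all scales are rejected, (1) follows.

**Corollary 3.9.** *Let $\epsilon\le\min\{L^2/\rho,\rho\ell^2\}$, and treat the problem constants as fixed. With probability at least $1-\xi$, Algorithm 1 uses $\tilde O(\epsilon^{-3})$ trajectories and returns an $(\epsilon,9\sqrt{\rho\epsilon})$-SOSP that is also an $(\epsilon,r)$-LM, in each of the following cases:*

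1. *for any policy class, with $r=\min\{\ell,\max\{r_0,\sqrt{W/\rho}\;d^{-1/4}\}\}$;*
2. *for rank at most $k$, with $kH$ fixed and $r=\ell$.*

## 4 Related Work

In RL, Wang et al. (2022) and Maniyar et al. (2024) reached an SOSP with $\tilde O(\epsilon^{-3.5})$ trajectories. Khorasani et al. (2023), the closest work to ours, improved this to $\tilde O(\epsilon^{-3})$. Sun et al. (2025) obtained the same rate with constants independent of the truncation horizon. Paczolay et al. (2026) proved an $\Omega(\epsilon^{-3})$ lower bound for stationarity under black-box feedback, and noted that it does not by itself apply to observed trajectories. Cesani et al. (2026) obtained nearly matching bounds for global optimality under gradient domination, which we do not assume.

In optimization, Arjevani et al. (2020) studied SOSPs with a separate curvature tolerance $\omega$. Chen et al. (2026) established the rate $\tilde\Theta(\epsilon^{-3}+\omega^{-3})$ with reusable samples. As the example in Section 1 shows, these guarantees do not imply (1) above radius $O(\sqrt\epsilon)$. Anandkumar and Ge (2016) and Cartis et al. (2020) studied higher-order optimality with exact derivatives. Cheng et al. (2026) showed that the sample complexity of nonconvex Lipschitz optimization over one given ball is linear in $d$. Condition (1) is a local form of the conclusion of Ekeland's (1974) variational principle.

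Several of our ingredients come from earlier work:

- Choosing the batch size in (2) according to the step length follows Arjevani et al. (2020) and Khorasani et al. (2023).
- Metelli et al. (2018) optimize an IS surrogate offline, and Zhang et al. (2021) control IS weights by limiting the step.
- Taylor expansions serve as control variates in Zhou et al. (2018).
- Our lower bound draws on the chain idea of Carmon et al. (2020) and on Feldman's (2016) use of exponentially many disjointly supported functions. It also uses a packing bound in the style of Rankin (1955).

To our knowledge, neither the upper nor the lower bound of order $(1+dr^4)\epsilon^{-3}$ was previously known.

## 5 Lower Bounds

In this section we show that the dependence of Theorem 3.8 on $\epsilon$, $r$ and $d$ cannot be improved. The algorithm knows the policy class and the reward function. It may choose actions by any adaptive randomized rule and has unlimited computation.

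**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1/2$ and $\beta=\log(d/\epsilon)$, and suppose that*
$$d\ge C\beta,\qquad C\beta^3\sqrt\epsilon\le r\le1.$$
*There are a policy class with $G=L_1=L_2=1$ and a family of finite MDPs with $H=2$, $\gamma=1/2$ and $R_0=1$ such that any algorithm using at most*
$$c\,\frac{1+dr^4}{\beta^7\epsilon^3}$$
*trajectories returns an $(\epsilon,r)$-LM with probability at most $1/4$ on some MDP in the family.*

For these constants $\ell=1/9$. Hence the minimax sample complexity is $\tilde\Theta((1+dr^4)\epsilon^{-3})$ throughout the range of Theorem 5.1 with $r\le1/9$. In particular, the radius $\max\{\sqrt\epsilon,d^{-1/4}\}$ in Corollary 3.9 is optimal up to logarithms for general policy classes with $d\ge C\beta$.

**Proof sketch.** We hide $\tilde\Theta(1/\epsilon)$ unit vectors, called keys, so that every LM reveals the last one. Information about a key is available only through an action determined by the preceding key. At distance $r$ from a point, there is room for $e^{\Omega(d)}$ disjoint smooth perturbations of height $r^3$, and the correct one has mean height about $\epsilon r$. Finding it takes about $d(r^3/(\epsilon r))^2=dr^4/\epsilon^2$ samples. The main difficulty is to exclude all other LMs in $\mathbb R^d$ while keeping $J$ bounded and its smoothness independent of $d$. We do this with a hierarchy of nets.

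The same construction shows that the exponential running time is necessary.

**Proposition 5.2.** *Let $\epsilon,r,d$ be as in Theorem 5.1. Suppose the policy can be accessed only by running it or evaluating it and its derivatives at chosen parameters. Then finding an $(\epsilon,r)$-LM with probability $1/2$ requires $e^{\Omega(d)}$ accesses in the worst case.*

## 6 Conclusion

We determined, up to logarithms, how many trajectories are needed to find a policy that is locally optimal within radius $r$. The $\tilde O(\epsilon^{-3})$ rate known for SOSPs extends to radius $\max\{\sqrt\epsilon,d^{-1/4}\}$, and beyond this radius the cost is $dr^4\epsilon^{-3}$. Our results concern sample complexity, and we report no experiments. We have not determined the optimal dependence on the horizon, or which policy classes allow line 5 to be solved efficiently at large scales.

## Appendix A: Auxiliary Lemmas

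**Lemma A.1 (Matrix Freedman inequality; Tropp, 2011).** *Let $X_i$ be $d_1\times d_2$ martingale differences. Suppose that $\|X_i\|\le a$ and $\sum_i\mathbb E[\|X_i\|^2\mid\mathcal F_{i-1}]\le b^2$ almost surely. Then*
$$\Pr\Big(\exists n:\Big\|\sum_{i\le n}X_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2b^2+2au/3}\Big).$$

Consider an average of $n$ i.i.d. matrices of norm at most $B$. Its deviation from its mean is at most $2B$. Taking $a=2B/n$ and $b^2=4B^2/n$, the deviation is at least $u$ with probability at most
$$(d_1+d_2)\exp\big(-nu^2/(11B^2)\big).\tag{6}$$

**Lemma A.2 (Vector contraction; Maurer, 2016).** *Let $\mathcal Z$ be countable. Suppose that $\psi_i:\mathcal Z\to\mathbb R$ and $\phi_i:\mathcal Z\to\mathbb R^q$ satisfy $|\psi_i(z)-\psi_i(z')|\le\|\phi_i(z)-\phi_i(z')\|$. For independent uniform signs $\sigma_i$ and sign vectors $\boldsymbol\sigma_i$,*
$$\mathbb E\sup_z\sum_i\sigma_i\psi_i(z)\le\sqrt2\,\mathbb E\sup_z\sum_i\langle\boldsymbol\sigma_i,\phi_i(z)\rangle.$$

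**Lemma A.3.** *Suppose $g$ has a $\rho$-Lipschitz Hessian on $B(x,2\ell)$, and let $\eta\le\ell$. On $B(x,\ell)\times B(0,\eta)$, we have $|\mathcal R[g](\theta,h)|\le\rho\|h\|^3/6$ and*
$$|\mathcal R[g](\theta,h)-\mathcal R[g](\theta',h')|\le\rho\eta^2\big(\|\theta-\theta'\|+\|h-h'\|\big).$$

**Proof.** The first bound and the Lipschitz bound in $\theta$ follow from
$$\mathcal R[g](\theta,h)=\int_0^1(1-u)\big\langle(\nabla^2g(\theta+uh)-\nabla^2g(\theta))h,h\big\rangle\,du.$$
The gradient in $h$ is $\nabla g(\theta+h)-\nabla g(\theta)-\nabla^2g(\theta)h$, whose norm is at most $\rho\eta^2/2$. ∎

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 3.3

Write the product of the first $n$ ratios in $f_x$ as $w_n=e^{\Lambda_n}$. Since $2\ell\le1/(2G\bar H)$, we have $w_n\le\bar w_n:=e^{n/(2\bar H)}$ on $B(x,2\ell)$. Also,
$$\nabla w_n=w_n\nabla\Lambda_n,\qquad\nabla^2w_n=w_n(\nabla\Lambda_n\nabla\Lambda_n^\top+\nabla^2\Lambda_n).$$
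Thus the gradient norm, Hessian norm and Hessian Lipschitz constant of $w_n$ are at most, respectively,
$$\bar w_nnG,\qquad\bar w_n(n^2G^2+nL_1),\qquad\bar w_n(n^3G^3+3n^2GL_1+nL_2).$$
For $1\le n\le H$, both possible values of $\bar H$ give $\gamma^{n-1}\le e^{1-n/\bar H}$. Comparison with an integral yields
$$\sum_{n=1}^H\gamma^{n-1}\bar w_nn^j\le e^{3/2}j!(2\bar H)^{j+1}.$$
For $j=1,2,3$, this is at most $18\bar H^2$, $72\bar H^3$ and $432\bar H^4$. These give the stated constants.

Dominated convergence allows us to differentiate $J(\theta)=\mathbb E_{\tau\sim\pi_x}f_x(\theta,\tau)$ twice. So the bounds hold for $J$ near every $x$, and hence on $\mathbb R^d$. ∎

### B.2 Proof of Lemma 3.4

At an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP, Taylor's formula gives, for $\|h\|\le r_0$,
$$J(\theta+h)-J(\theta)\le\big(1+\tfrac14+\tfrac1{24}\big)\epsilon\|h\|.$$
Conversely, letting $h\to0$ in (1) gives $\|\nabla J(\theta)\|\le\epsilon$. Now take $h$ of length $r_0/2$ along a top eigenvector of the Hessian. Adding (1) for $h$ and $-h$ gives
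$$\lambda_{\max}(\nabla^2J(\theta))\le4\epsilon/r_0+\rho r_0/6\le9\sqrt{\rho\epsilon}.\qquad∎$$

### B.3 Proofs of Lemmas 3.5 and 3.6

By (6) with $B=W$, the gradient error at the checkpoint exceeds $\epsilon/48$ with probability at most $e^{-\iota}/2$.

The later error is a sum of martingale differences, one for each trajectory used in (2). Each difference from iteration $t$ has norm at most
$$\frac{2L\eta_{t-1}}{S_t}\le\frac{2\epsilon^2}{C\iota W}\le\frac{2\epsilon}{C\iota}.$$
Update (2) is used only while the scales accepted since the checkpoint sum to less than $\ell$. Therefore the conditional second moments sum to at most
$$\sum_t\frac{4L^2\eta_{t-1}^2}{S_t}\le\frac{4\epsilon^2}{C\iota\ell}\sum_t\eta_{t-1}\le\frac{4\epsilon^2}{C\iota}.$$
By Lemma A.1, some partial sum exceeds $\epsilon/48$ with probability at most $e^{-\iota}/2$. This proves Lemma 3.5.

Lemma 3.6 is (6) with $B=L$ and $u=\epsilon/(12\eta)$. ∎

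### B.4 Proof of Lemma 3.7

If $\eta\le r_0$, then $\hat{\mathcal R}_\eta=0$ and $|\mathcal R[J]|\le\rho\eta^3/6\le\epsilon\eta/24$. So assume $\eta>r_0$. Then $\hat{\mathcal R}_\eta$ is an average of $n=|\mathcal B_{check}|$ independent functions with mean $\mathcal R[J]$, each satisfying Lemma A.3.

*General policies.* Take $\delta$-nets of $B(x,\ell)$ and $B(0,\eta)$, with $\delta=\epsilon/(192\rho\ell)$. Their product has at most $(1+2\ell/\delta)^{2d}\le e^{8d\iota}$ points. Moving to a nearest net point changes $\hat{\mathcal R}_\eta-\mathcal R[J]$ by at most $4\rho\eta^2\delta\le\epsilon\eta/48$.

At each net point, apply (6) with $B=\rho r^2\eta/6$ and $u=\epsilon\eta/48$. The failure probability is at most
$$2\exp\Big(-\frac{n\epsilon^2}{704\rho^2r^4}\Big)\le2e^{-Cd\iota/704}.$$
A union bound completes this case.

*Rank at most $k$.* For the $i$th trajectory, $f_x(\theta,\tau_i)$ depends only on $A_i\theta$, where $A_i$ has at most $kH$ rows and the rows are orthonormal. Its remainder is unchanged when $\theta-x$ and $h$ are projected onto the row space of $A_i$, and these projections preserve the domain. By Lemma A.3, the hypothesis of Lemma A.2 therefore holds with
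$$\phi_i(\theta,h)=\sqrt2\,\rho\eta^2\big(A_i(\theta-x),\,A_ih\big).$$
By continuity, we may restrict the domain to a countable dense subset.

Since $\mathbb E\|\sum_iA_i^\top\boldsymbol\sigma_i\|\le\sqrt{nkH}$, symmetrization and Lemma A.2 give, for either sign,
$$\mathbb E\sup\pm\big(\hat{\mathcal R}_\eta-\mathcal R[J]\big)\le4\rho\eta^2(\ell+\eta)\sqrt{kH/n}.$$
Changing one trajectory changes this supremum by at most $\rho\eta^3/(3n)$. By McDiarmid's inequality, it exceeds its mean by $\rho\eta^3\sqrt{\iota/n}$ with probability at most $e^{-18\iota}$. Outside these two events, the error is at most
$$9\rho\eta^2\ell\sqrt{kH\iota/n}\le9\epsilon\eta/\sqrt C\le\epsilon\eta/24.\qquad∎$$

### B.5 Proof of Theorem 3.8

We have $\underline\eta>\epsilon/(4L)$, so $|\Sigma|\le3+W/\epsilon$. Lemmas 3.5–3.7 are applied at most $T(1+2|\Sigma|)\le\xi e^{\iota}$ times. Hence all their conclusions hold with probability at least $1-\xi$, and we work on this event.

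Whenever a model is formed, $\|\theta_t-x\|\le\lambda<\ell$. Lemma 3.7 is uniform in $\theta$, so it applies even though $\theta_t$ depends on $\mathcal B_{check}$. Adding the three errors gives
$$\big|m_{t,\eta}(h)-(J(\theta_t+h)-J(\theta_t))\big|\le\epsilon\eta/8\qquad\text{for }\|h\|\le\eta.\tag{7}$$

*Termination.* By (7), an accepted step increases $J$ by at least $\epsilon\eta_t/8>\epsilon^2/(32L)$. Thus at most $T-1$ steps are accepted, the algorithm stops in line 7, and
$$\sum_t\eta_t\le8\Delta_J/\epsilon.\tag{8}$$

*Local optimality.* Let $\theta$ be the output. Every scale was rejected, so for all $\eta\in\Sigma$ and $\|h\|\le\eta$,
$$J(\theta+h)-J(\theta)\le\big(\tfrac14+\tfrac18+\tfrac18\big)\epsilon\eta=\epsilon\eta/2.\tag{9}$$
If $\underline\eta\le\|h\|\le r$, choose $\eta\in\Sigma$ with $\|h\|\le\eta<2\|h\|$. Then (9) gives (1).

For shorter $h$, first apply (9) to a step of length $\underline\eta$ along the gradient. This gives $\|\nabla J(\theta)\|\le\epsilon/2+L\underline\eta/2\le3\epsilon/4$. Hence, for $\|h\|<\underline\eta$,
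$$J(\theta+h)-J(\theta)\le(3\epsilon/4+L\underline\eta/2)\|h\|\le\epsilon\|h\|.$$

*Number of trajectories.* For $C\ge16$, the ceilings in (4) cost at most a factor of two. There are three contributions.

- By (8), there are at most $1+8\Delta_J/(\epsilon\ell)$ checkpoints. Each costs $O(\iota(W^2+D)/\epsilon^2)$.
- By (8), the updates (2) cost $O(\iota WL\Delta_J/\epsilon^3)$ in total.
- Within an iteration, the Hessian batch sizes grow geometrically. An iteration that accepts $\eta_t\le\ell$ therefore spends $O(\iota L^2\eta_t^2/\epsilon^2)=O(\iota WL\eta_t/\epsilon^2)$ on them. These costs sum to $O(\iota WL\Delta_J/\epsilon^3)$. The last iteration adds $O(\iota W^2/\epsilon^2)$.

Their sum is bounded by (5). ∎

### B.6 Proof of Corollary 3.9

The condition on $\epsilon$ implies $\epsilon\le W$ and $\epsilon/(2L)\le r_0\le\ell$. In the first case $D\le W^2$, and in the second $D\le kH\rho^2\ell^4$. In both cases $r_0\le r\le\ell$. Apply Theorem 3.8 and Lemma 3.4. ∎

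## Appendix C: Description of the Subsolver

For $\eta\le r_0$, line 5 maximizes a quadratic over a ball. This is the classical trust-region problem, which can be solved to the required accuracy in polynomial time.

For $\eta>r_0$, the model is Lipschitz on $B(0,\eta)$ with constant $\Lambda=\|v_t\|+L\eta+\rho\eta^2$. It suffices to evaluate it on an $\epsilon\eta/(8\Lambda)$-net. This takes time exponential in $d$ and uses no further trajectories.

Under the condition of Corollary 3.9, a scale above $r_0$ is reached only after all smaller scales have been rejected, including one in $(r_0/2,r_0]$. By the argument in B.5 and Lemma 3.4, the iterate is then already an $(\epsilon,9\sqrt{\rho\epsilon})$-SOSP.

## Appendix D: Proofs of the Lower Bounds

Notation introduced in this appendix is local to it. We write $|g|_3$ for the largest supremum norm of $g$ and its first three derivatives.

### D.1 Parameters and keys

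Step D.5 fixes absolute constants $c_0\le1$ and $C_1\ge10$. The implied constants in the derivative bounds below do not depend on them. Set
$$\eta=\frac r{C_1\beta},\qquad\nu=\frac\eta{2400},\qquad K=\Big\lfloor\frac{c_0}{1000C_1\beta\epsilon}\Big\rfloor,\qquad N=\lceil200d\epsilon^{-5}\rceil.$$
We use two constructions, one for each term of the bound.

| Case | Dimension $m$ | Keys per label $M$ | Offset $b$ |
|---|---|---|---|
| I | $\lfloor d/2\rfloor$ | $\lfloor e^{m/256}\rfloor$ | $0$ |
| II | $\lceil128\log(2N/\epsilon)\rceil$ | $1$ | $1$ |

The constant $C$ of Theorem 5.1 is chosen last. When it is large enough,
$$\sqrt\epsilon\le\eta\le\tfrac1{10},\qquad\beta^3\nu^{-2}\le K\le\epsilon^{-1},\qquad2m\le d,\qquad(K+1)NM\le e^{m/128}.\tag{10}$$
In Case II we also have $m=O(\beta)$ and $\sqrt m\le K$.

A cap $\{z:\langle u,z\rangle>1/8\}$ of the unit sphere in $\mathbb R^m$ has measure at most $e^{-m/128}$. Hence a maximal set $\mathcal U$ of unit vectors with pairwise inner products at most $1/8$ has at least $e^{m/128}$ elements. We call its elements *keys*. Distinct keys satisfy
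$$\|u-u'\|>1.3,\qquad\|u+u'\|\le1.5.$$
Choose disjoint subsets $\mathcal U_1,\dots,\mathcal U_{K+1}$ of size $NM$. Split each into $N$ classes of size $M$, and give every class its own *label*.

For smoothing, let $Z$ be a random variable such that $Z/\nu$ has a fixed smooth density supported in $[1,2]$. Put $\varphi(v)=\mathbb E(v-Z)_+$. Then $\varphi$ vanishes on $(-\infty,\nu]$, and
$$v_+-2\nu\le\varphi(v)\le v_+,\qquad|\varphi^{(i)}|=O(\nu^{1-i})\quad(i=1,2,3).$$

### D.2 A bounded function that leads every point to a hub

Let $\sigma_j=10\cdot1.1^{-j}$ for $0\le j\le j_*$, where $j_*$ is the first index with $\sigma_j\le\eta$. Then $j_*=O(\beta)$, and every $\sigma_j$ exceeds $\eta/1.1$.

Let $\mathcal P_j$ be a maximal $\sigma_j$-separated subset of $\mathbb R^m$. Points of different levels are treated as distinct. We call the points of $\mathcal P_0$ *hubs*. For each $p\in\mathcal P_j$ with $j\ge1$, choose a parent $q\in\mathcal P_{j-1}$ with $\|p-q\|\le1.1\sigma_j$.

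Fix a smooth, convex, nondecreasing function $\omega$ that vanishes on $[0,0.6]$ and has $\omega(0.7)\ge40$. Define the concave functions
$$f_p(x)=\begin{cases}400-(\|x-p\|-b)_+-10\,\omega(\|x-p\|/10),&p\in\mathcal P_0,\\[2pt] \sigma_j\big(40-\|x-q\|^2/\sigma_j^2-\omega(\|x-p\|/\sigma_j)\big),&p\in\mathcal P_j,\ j\ge1.\end{cases}$$
For every $p\in\mathcal P_j$,
$$f_p\le40\sigma_j,\qquad f_p\ge37\sigma_j\text{ on }B(p,0.6\sigma_j),\qquad f_p(x)\le0\text{ if }\|x-p\|\ge0.7\sigma_j.\tag{11}$$
Let $\bar\Pi=\max\{0,\sup_pf_p\}$. Since $40\sigma_1<397$, (11) gives
$$\bar\Pi(p+z)=400-(\|z\|-b)_+\qquad\text{for }p\in\mathcal P_0,\ \|z\|\le3.\tag{12}$$

**Lemma D.1.** *If $\operatorname{dist}(x,\mathcal P_0)\ge3$, some move of length at most $\eta$ increases $\bar\Pi$ by at least $\eta/100$. Moreover, there is a smooth $O(1)$-Lipschitz function $\Pi$ with $|\Pi-\bar\Pi|\le2\nu$ and $|\Pi|_3=O(K)$.*

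**Proof.** If $\bar\Pi(x)=0$, move to a nearest point of $\mathcal P_{j_*}$. This gains at least $37\sigma_{j_*}\ge\eta$.

Otherwise, $\bar\Pi(x)=f_p(x)>0$ for some $p\in\mathcal P_j$. If $j=0$, moving a distance $\eta$ toward $p$ gains at least $\eta$.

Suppose $j\ge1$, and write $\sigma=\sigma_j$. The parent satisfies $f_q(x)\le f_p(x)\le40\sigma<37(1.1\sigma)$, so $\|x-q\|>0.66\sigma$ by (11). The midpoint $x^*$ of $p$ and $q$ lies within $0.55\sigma$ of both. Therefore
$$f_p(x^*)-f_p(x)\ge(0.66^2-0.55^2)\sigma\ge0.13\sigma,\qquad\frac\eta{10}\le0.11\sigma\le\|x-x^*\|\le1.25\sigma.$$
By concavity, moving a distance $\eta/10$ toward $x^*$ gains at least $\eta/100$.

To smooth $\bar\Pi$, obtain $\tilde f_p$ from $f_p$ by replacing $(\cdot)_+$ with $\varphi$. For independent copies $Z_p$ of $Z$, set
$$\Pi(x)=\mathbb E\sup_p\big(\tilde f_p(x)-Z_p\big)_+.$$
Then $|\Pi-\bar\Pi|\le2\nu$. The term indexed by $p\in\mathcal P_j$ vanishes outside $B(p,0.7\sigma_j)$. On that ball, the $i$th derivative of $\tilde f_p$ is $O(\nu^{1-i})$ for $i=1,2,3$. In particular, $\Pi$ is $O(1)$-Lipschitz.

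These balls have bounded overlap in every dimension. Indeed, if $n$ points of $\mathcal P_j$ lie within $0.7\sigma_j$ of $x$, then
$$n(n-1)\sigma_j^2\le\sum_{p,p'}\|p-p'\|^2\le2n\sum_p\|p-x\|^2\le0.98\,n^2\sigma_j^2,$$
so $n\le50$. Near any point, $\Pi$ is therefore a function of only $O(\beta)$ of the values $\tilde f_p(x)$. The outer function is a $1$-Lipschitz function mollified at scale $\nu$ in each coordinate, so its partial derivatives of order $i$ are $O(\nu^{1-i})$. The chain rule and (10) give $|\Pi|_3=O(\beta^3\nu^{-2})=O(K)$. ∎

### D.3 A signal that leads from a hub to a key

For each key $u$, we define functions $\bar V_u$ and $V_u$ that vanish at distance at least $3$ from the hubs. At $x=p+z$, with $p\in\mathcal P_0$ and $\|z\|<3$, they are given as follows.

*Case I.* Let $q_u(z)=12\langle u,z\rangle-9\|z\|-\|z\|^2$, and put $\bar V_u=(q_u)_+$ and $V_u=\varphi(q_u)$.

If $q_u(z)>0$, then $\|z\|<3$ and $\langle u,z\rangle>\frac34\|z\|$. Since $\|u+u'\|\le1.5$, different keys give disjoint supports for $V_u$. On each support $\|z\|\ge\nu/3$, so the $i$th derivative of $V_u$ is $O(\nu^{1-i})$.

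*Case II.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[3,\infty)$ and $|\chi'|\le1$. Put
$$\bar V_u=V_u=\tfrac1{14}\chi(\|z\|)\big(3+\langle u,z\rangle\big).$$
This function is $\frac12$-Lipschitz.

In both cases, $0\le V_u\le3$ and $|V_u|_3=O(K)$. Let $A_0$ be an absolute bound on the Lipschitz constants of $\Pi$ and all the $V_u$.

**Lemma D.2.** *If $\operatorname{dist}(x,\mathcal P_0+u)\ge1/2$, some move of length at most $\eta$ increases $\Pi+V_u$ by at least $\eta/400$.*

**Proof.** Smoothing changes a gain by at most $6\nu=\eta/400$. So it suffices to gain $\eta/200$ in $\bar\Pi+\bar V_u$.

If $\operatorname{dist}(x,\mathcal P_0)\ge3$, use Lemma D.1, noting that $\bar V_u(x)=0$ and $\bar V_u\ge0$. Otherwise, write $x=p+z$ with $\|z\|<3$ and $\|z-u\|\ge1/2$. All moves below stay in $B(p,3)$, where (12) applies.

In Case I, the function equals $400+\max\{-\|z\|,Q(z)\}$, where
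$$Q(z)=1-\|z-u\|^2-10\big(\|z\|-\langle u,z\rangle\big).$$
The function $Q$ is concave, and $Q(u)-Q(z)\ge\|z-u\|^2$. Each of the following moves gains at least $\eta/2$.

- If $Q(z)\ge-\|z\|$, move a distance $\eta$ toward $u$.
- If $Q(z)<-\|z\|$ and $\|z\|\ge\eta/2$, move a distance $\eta/2$ toward $0$.
- Otherwise, move to $\eta u/2$, where $Q=\eta-\eta^2/4$.

In Case II, if $\|z\|\ge1+\eta/2$, moving a distance $\eta/2$ toward $0$ gains at least $\eta/4$. Otherwise, project $z$ onto the unit ball. This has length at most $\eta/2$, does not decrease the function, and gives a point $z_0$ with $\|z_0-u\|\ge0.4$. Now move a distance $\eta/2$ toward $u$. Since $1-\langle u,z_0\rangle\ge\|z_0-u\|^2/2$, the gain is at least $\eta/140$. ∎

The algorithm will see only a noisy version $\hat V_\zeta$ of the signal, indexed by a sign vector $\zeta$.

- In Case I, let $\zeta\in\{\pm1\}^{\mathcal U}$, $\mu=1/(K\nu^2)$ and $\hat V_\zeta=\mu^{-1}\sum_u\zeta_uV_u$. Let $e_u$ be the standard basis vector indexed by $u$.
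- In Case II, let $\zeta\in\{\pm1\}^m$, $\mu=\sqrt m/K$ and $e_u=u$. Define $\hat V_\zeta$ by the formula for $V_u$, with $\zeta/\mu$ in place of $u$.

In both cases $\mu\le1$. Let $P_u$ be the law of a sign vector with independent coordinates and mean $\mu e_u$. Then
$$\mathbb E_{P_u}\hat V_\zeta=V_u,\qquad|\hat V_\zeta|_3=O(K)\quad\text{for every }\zeta.\tag{13}$$
In Case I, the second bound uses the disjointness of the supports.

### D.4 Chaining the keys

Fix $u_t\in\mathcal U_t$ for $1\le t\le K+1$. For $y=(y^0,y^1)\in\mathbb R^{2m}$, write $y^{[t]}=y^{t\bmod2}$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put $A=8A_0+4$ and $B=A/4+3$, and define
$$\delta_t=\operatorname{dist}(y^{[t]},\mathcal P_0+u_t),\quad\psi_t=\psi(\delta_t),\quad\Gamma_t=A\varphi(\tfrac14-\delta_t^2),\quad V_t=V_{u_t}(y^{[t]}).$$
Set $F_0=V_1$ and, for $1\le t\le K$,
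$$F_t=F_{t-1}+\psi_t\,(Bt+V_{t+1}-F_{t-1})+\Gamma_t.\tag{14}$$
Finally, let $F(y)=\Pi(y^0)+\Pi(y^1)+F_K(y)$.

Induction gives $0\le F_t\le B(t+1)$, and hence $F_t\ge F_{t-1}$. Also, $F_t=F_{t-1}$ wherever $\delta_t\ge1/2$.

The points of $\mathcal P_0+\mathcal U$ are more than $1.3$ apart. So near any $y$, at most one step of each parity in (14) is nontrivial. It follows that $|F_t|_3=O(K)$.

**Lemma D.3.** *If $\delta_K(y)\ge1/2$, there is $y'$ with $\|y'-y\|\le\eta$ and $F(y')\ge F(y)+\eta/400$.*

**Proof.** Let $t$ be the largest index in $\{1,\dots,K\}$ with $\delta_t(y)<1/2$, or $0$ if there is none. Then $t<K$ and $F_K(y)=F_t(y)$. Since $F_K\ge F_t$ everywhere, it suffices to increase $\Pi(y^0)+\Pi(y^1)+F_t$.

Suppose first that $t=0$ or $\delta_t\le1/4$. With $y^{[t]}$ fixed, $F_t$ equals $V_{t+1}$ plus a constant. Since $\delta_{t+1}\ge1/2$, Lemma D.2 gives the required move in $y^{[t+1]}$.

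Now suppose that $1/4<\delta_t<1/2$. Move $y^{[t]}$ a distance $\eta$ toward the nearest point of $\mathcal P_0+u_t$, and use primes for the new values.

For $i<t$, the values $\psi_i$ and $\Gamma_i$ are unchanged, because they either depend on the other block or vanish at both points. By induction on (14), $|F'_{t-1}-F_{t-1}|\le A_0\eta$. The value $V_{t+1}$ is also unchanged, so
$$F_t'-F_t=(1-\psi_t')(F'_{t-1}-F_{t-1})+(\psi_t'-\psi_t)(Bt+V_{t+1}-F_{t-1})+\Gamma_t'-\Gamma_t.$$
The middle term is nonnegative, and $\Gamma_t'-\Gamma_t\ge A(0.4\eta-2\nu)\ge A\eta/4$. The loss in $\Pi$ is at most $A_0\eta$. The total gain is therefore at least $(A/4-2A_0)\eta=\eta$. ∎

### D.5 The MDP and the policy class

Let $y$ consist of the first $2m$ coordinates of $\theta/(C_1\beta)$. An action is a pair consisting of a label and a sign. The available labels are $0$ and the $KN$ labels of $\mathcal U_1,\dots,\mathcal U_K$. Put $a_0^*=0$, and let $a_t^*$ be the label of $u_t$.

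*The MDP.* Each trajectory starts at a fixed state $s_0$, where the reward is zero. For $0\le t\le K$, playing label $a_t^*$ leads to the state
$$s=(t,u_1,\dots,u_t,\zeta),\qquad\zeta\sim P_{u_{t+1}}.$$
Every other label leads to a null state. The second reward equals the sign of the second action. The state space contains all possible tuples, so only the transitions depend on the hidden keys.

*The policy at $s_0$.* Fix a smooth $\tilde\psi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[0.6,\infty)$. Let $\phi_0=1$. For a label $a$ of $\mathcal U_t$, let
$$\phi_a(y)=\sum_{u\text{ with label }a}\tilde\psi\big(\operatorname{dist}(y^{[t]},\mathcal P_0+u)\big).$$
The policy chooses a uniform sign and a label with probability $p_a(y)\propto(KN+1)^{\phi_a(y)}$.

By the separation of $\mathcal P_0+\mathcal U$, we have $0\le\phi_a\le1$ and $|\phi_a|_3=O(1)$, and at most three of the $\phi_a(y)$ are nonzero. Hence $p_a(y)\ge1/4$ whenever $\phi_a(y)=1$.

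*The policy at the second state.* For $s=(t,u_1,\dots,u_t,\zeta)$, define
$$X_s(y)=\begin{cases}\Pi(y^0)+\Pi(y^1)+\hat V_\zeta(y^1),&t=0,\\ \psi_t\,\big(Bt+\hat V_\zeta(y^{[t+1]})-F_{t-1}\big)+\Gamma_t,&t\ge1,\end{cases}\qquad g_s=\frac{c_0X_s}{Kp_{a_t^*}}.$$
These functions depend only on the information contained in $s$. At the null state, put $g_s=0$. The policy chooses a uniform label, and the sign $\pm1$ with probability $(1\pm g_s(y))/2$. Thus the same policy class serves all the MDPs.

*Regularity.* We differentiate in the variable $\beta y$. Since $\log(KN+1)=O(\beta)$, the logits $\phi_a\log(KN+1)$ have their first three derivatives bounded by an absolute constant. The same holds for $\log p_a$, because the derivatives of the log-normalizer are sums of joint cumulants of derivatives of the logits.

By Lemma D.1, (13) and the bound on $|F_t|_3$, we have $|X_s|_3=O(K)$. On the support of $X_s$, we have $p_{a_t^*}\ge1/4$. So $g_s$ and its first three derivatives are $O(c_0)$.

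Choose $c_0$ so that $|g_s|\le1/2$. All log-probabilities then have their first three derivatives bounded by an absolute constant. Choosing $C_1$ large enough gives $G=L_1=L_2=1$ in the variable $\theta$.

*The objective.* The probabilities $p_{a_t^*}$ cancel in the expected return. By (13) and (14), the remaining sum telescopes:
$$J(\theta)=\frac{c_0}{2K}F(y).$$
A move from Lemma D.3 has length at most $r$ in $\theta$ and increases $J$ by at least $c_0\eta/(800K)>\epsilon r$. Therefore **every $(\epsilon,r)$-LM satisfies $\delta_K<1/2$, and so it determines $u_K$.**

### D.6 Proof of Theorem 5.1

Draw the keys $u_t\in\mathcal U_t$ independently and uniformly. Consider an algorithm that uses $n\le2d\epsilon^{-3}$ trajectories. Append one trajectory that plays the label determined by its output, if there is one. Success then implies that $a_K^*$ is played within $n+1$ trajectories.

For each $t$, draw in advance the independent sign vectors that will be returned on successive plays of $a_t^*$. Put
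$$n_0=\lfloor(1+\log M)/\mu^2\rfloor.$$
For $1\le t\le K$, let $E_t$ be the event that $a_t^*$ is played and that, before its first play:

- no $a_i^*$ with $i>t$ was played, and
- $a_{t-1}^*$ was played at most $n_0$ times.

*Bounding $\Pr(E_t)$.* Run the algorithm in a modified environment, where all labels of $\mathcal U_t,\dots,\mathcal U_K$ lead to the null state. Stop it if it attempts to play $a_{t-1}^*$ for the $(n_0+1)$th time. Let $\mathcal L$ be the set of labels played, so $|\mathcal L|\le n+1$. On $E_t$, the two runs agree until $a_t^*$ is first played, and hence $a_t^*\in\mathcal L$.

The set $\mathcal L$ depends on $u_t$ only through $n_0$ samples from $P_{u_t}$. Let $P_0$ be the law of the modified run when these samples are replaced by uniform sign vectors. Let $\Lambda_a$ be their likelihood ratio given $a_t^*=a$. Summing over keys $u,u'$ with label $a$,
$$\mathbb E_0\Lambda_a^2=\frac1{M^2}\sum_{u,u'}\prod_i\big(1+\mu^2e_{u,i}e_{u',i}\big)^{n_0}\le1+\frac{e^{n_0\mu^2}}M\le4.$$
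Here the terms with $u\ne u'$ equal $1$ in Case I and do not occur in Case II. Two applications of the Cauchy–Schwarz inequality give
$$\Pr(E_t)\le\frac1N\sum_a\mathbb E_0\big[\Lambda_a\mathbf 1\{a\in\mathcal L\}\big]\le\frac2N\sum_a\sqrt{P_0(a\in\mathcal L)}\le2\sqrt{\frac{n+1}N}.$$
Since $N\ge64K^2(n+1)$, the union of the events $E_t$ has probability at most $1/4$.

*Counting trajectories.* Suppose that $a_K^*$ is played and no $E_t$ occurs. Since $E_K$ fails, $a_{K-1}^*$ was played more than $n_0$ times before the first play of $a_K^*$. In particular, it was first played before any correct label of higher index. Since $E_{K-1}$ fails, the same conclusion holds for $a_{K-2}^*$, and so on down to $a_0^*$. Thus
$$n\ge K(n_0+1)>\frac{K(1+\log M)}{\mu^2}\ge\begin{cases}K^3\nu^4m/256=\Omega\big(dr^4/(\beta^7\epsilon^3)\big)&\text{in Case I},\\[2pt] K^3/m=\Omega\big(1/(\beta^4\epsilon^3)\big)&\text{in Case II}.\end{cases}$$

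Use Case I if $dr^4\ge1$, and Case II otherwise. For small enough $c$, the budget in the theorem is at most $2d\epsilon^{-3}$ and violates the inequality above. The success probability is therefore at most $1/4$ on average over the keys, and hence for some choice of keys. ∎

### D.7 Proof of Proposition 5.2

Use Case I, and draw $u$ uniformly from $\mathcal U$. Consider a bandit with rewards $\pm1$ and the policy
$$\pi_\theta(\pm1)=\tfrac12\Big(1\pm\frac{c_0}K(\Pi+V_u)(y^0)\Big).$$
As in D.5, this policy satisfies Assumption 3.2. By Lemma D.2, every $(\epsilon,r)$-LM determines $u$.

An access outside the support of $V_u$ gives the same answer as it would with $V_u$ replaced by zero. Fix the algorithm's randomness and the sampling randomness, and run it with that replacement. The supports are disjoint, so its $n$ accesses meet the supports of at most $n$ keys, and its output is correct for at most one key. For every other key, the true run is identical and fails. The success probability is thus at most
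$$\frac{n+1}{|\mathcal U|}\le(n+1)\,e^{-\lfloor d/2\rfloor/128}.\qquad∎$$
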